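# KERNEL FUNCTIONS NEED NOT BE CONVEX: IMPROVED LARGE-UPDATE ITERATION BOUNDS FOR THE CARTESIAN $P_*(\kappa)$-SCLCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trigonometric kernel function of Cai, Li, El Ghami, Steihaug and Wang has two parameters $u$ and $p$. We show that it is not convex when $u>1/4$ and $p$ is large, and that their method can then loop forever. This leads us to ask whether large-update methods need a convex kernel at all. We consider kernels with quadratic growth and a roughly monotone barrier term, which may have any number of wells. We use a new step size and one additional exit test, which is redundant for the standard strongly convex kernels. With a threshold of order $r$ and a starting point in a wide neighborhood of the central path, the method takes $O\big((1+\kappa)\frac{\sqrt r}{\rho(1-\rho)}\log\frac{r\mu^0}{\varepsilon}\big)$ iterations, where $r$ is the rank and $\psi'(\rho)=-\sqrt r$. This removes the factor $\log r$ from the best known large-update bound, both for the self-regular kernel of barrier degree $\log r$ and for the trigonometric kernel with $p\ge\log r$ and fixed $u\le1/4$. For $1/4<u<1/2$ the same bound holds for large $r$ from a central starting point, under a restriction on the update parameter and the threshold.

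**Key words:** interior-point methods, nonconvex kernel function, Cartesian $P_*(\kappa)$-property, Euclidean Jordan algebras, large-update method, polynomial complexity

**Mathematics Subject Classification:** 90C33, 90C51

## 1 Introduction

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ be a Euclidean Jordan algebra (EJA) with simple factors $\mathcal V_j$, rank $r$ and cone of squares $\mathcal K$. Given a linear map $\mathcal A$ on $\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for
$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad x\circ s=0 .$$
Following Luo and Xiu [10], we speak of the Cartesian $P_*(\kappa)$-SCLCP when
$$\langle x,\mathcal A(x)\rangle+4\kappa\sum_{j=1}^N\max\{0,\langle x^{(j)},[\mathcal A(x)]^{(j)}\rangle\}\ge0,\qquad x\in\mathcal V. \tag{1.1}$$

Interior-point methods (IPMs) based on kernel functions go back to Peng, Roos and Terlaky [12] and to Bai, El Ghami and Roos [2]. They were extended to symmetric cones in [9, 13, 14]. Their analysis uses convexity and exponential convexity of the kernel $\psi$, and their step size is the reciprocal of a value of $(1+2\kappa)\psi''$. To our knowledge, the best published bound for the large-update versions is $O((1+\kappa)\sqrt r\log r\log\frac r\varepsilon)$. It exceeds the small-update bound by a factor $\log r$.

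Cai et al. [4] state this bound for the kernel
$$\psi_{u,p}(t)=\frac{t^2-1}2-\log t-\int_1^tb(\xi)\,d\xi,\qquad b(t)=\frac{u^2\tan^{2p}h(t)}{2p(t+2u)^2},\qquad h(t)=\frac{\pi u(1-t)}{t+2u}, \tag{1.2}$$
where $p\ge2$ is an integer and $0<u\le u^*\approx0.4275$. However, for $u=2/5$ and $p=11$ one has $h(10)=-\pi/3$, and
$$\psi_{u,p}'(10)=\frac{99}{10}-\frac{243}{22}<0=\psi_{u,p}'(1).$$
So this kernel is not convex, contrary to Lemma 3.4 of [4]. The slip is in Situation 4-a.2.2 there, where the factor $\tan^{2p}h(t)$ is taken out incorrectly.

In this paper we ask whether the loss of convexity matters. It turns out that a large class of nonconvex kernels can be used, and that their analysis also improves the bounds for convex ones. We give up the requirement that each step decrease the barrier function, and measure progress by a separate logarithmic potential.

Put $\Lambda=1+\log(r\mu^0/\varepsilon)$, where $\mu^0$ is the initial barrier parameter. Fix the update parameter $\theta\in(0,1)$, take a threshold $\tau=\Theta(r)$, and start in a fixed wide neighborhood of the central path. For the kernels of Definition 3.1, with its constant $M$ fixed, we prove the bound
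$$O\left((1+\kappa)\frac{\sqrt r}{\rho(1-\rho)}\,\Lambda\right),\qquad\text{where }\psi'(\rho)=-\sqrt r .$$
The table lists the resulting factors of $(1+\kappa)\Lambda$.

| Kernel | Known [2, 4, 9, 12] | This paper |
|---|---|---|
| $\psi'(t)=t-t^{-a}$, $1\le a\le\log r$ | $a\,r^{\frac{a+1}{2a}}$ | $r^{\frac{a+1}{2a}}$ |
| the same, $a=\log r$ | $\sqrt r\log r$ | $\sqrt r$ |
| $\psi'(t)=t-\exp(1/t-1)$ | $\sqrt r\log^2r$ | $\sqrt r\log r$ |
| $\psi_{u,p}$, fixed $u\le1/4$ | $p\,r^{\frac{2p+1}{4p}}$ | $r^{\frac{2p+1}{4p}}$ |
| the same, $p=\lceil\log r\rceil$ | $\sqrt r\log r$ | $\sqrt r$ |

For these kernels the algorithm is the usual one, apart from the step size and the choice of $\mu^0$. For $\psi_{u,p}$ with $u>1/4$, the usual algorithm can fail to terminate. Theorem 5.8 gives conditions under which it nevertheless attains the improved bound.

Our step size is modeled on the potential reduction method of Kojima, Mizuno and Yoshise [8]. The unequal weighting of small and large eigenvalues is related to the method of Ai and Zhang [1]. Both methods attain the order $\sqrt r$, with other search directions. A nonconvex kernel underlies the entropy direction of Karimi, Luo and Tunçel [7], which they analyze outside the kernel framework. For the nonnegative orthant, Ma, Végh and Vladu [11] recently reduced the dependence on $\kappa$ to $\sqrt{1+\kappa}$, at the cost of a higher power of the dimension. Our bounds remain linear in $\kappa$.

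Section 2 contains the inequality that replaces exponential convexity. Section 3 introduces the class of kernels and studies (1.2). The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 closes with some remarks.

## 2 Preliminaries

We refer to [5] for the theory of EJAs. We write $e$ for the identity, $\mathcal K_+$ for the interior of $\mathcal K$, $P(x)$ for the quadratic representation and $\|\cdot\|_F$ for the norm of the trace inner product. The eigenvalues of $x$, collected over all factors, are $\lambda_1(x)\ge\dots\ge\lambda_r(x)$. They are continuous in $x$. Scalar functions act on $x$ through its spectral decomposition.

For $x\in\mathcal K_+$ the map $P(x)$ preserves $\mathcal K_+$, and
$$\det(P(x)y)=(\det x)^2\det y,\qquad \|P(x^{-1/2})y\|_F\le\|y\|_F/\lambda_r(x).$$
By the min-max theorem [6], applied in each factor, $x\preceq y$ implies $\lambda_i(x)\le\lambda_i(y)$ for all $i$.

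For $x,s\in\mathcal K_+$ put $V(x,s)=(P(x^{1/2})s)^{1/2}$. The matrix case of the next lemma is due to Bhatia and Kittaneh [3].

**Lemma 2.1.** *Let $x,s\in\mathcal K_+$. Then $\lambda_i(V(x,s))\le\lambda_i\big(\frac{x+s}2\big)$ for all $i$.*

*Proof.* Take $t>0$ that is not an eigenvalue of $V(x,s)$, and let $y_\xi=P(x^{\xi/2})(s-t^2x^{-1})$ for $0\le\xi\le1$. Then $y_1=V(x,s)^2-t^2e$ and $\det y_\xi=(\det x)^{\xi-1}\det y_1\ne0$. By continuity, $y_0$ and $y_1$ have equally many positive eigenvalues.

Since $x+t^2x^{-1}\succeq2te$, we have $y_0\preceq x+s-2te$. Hence $(x+s)/2$ has at least as many eigenvalues above $t$ as $V(x,s)$ has. This holds for all but finitely many $t>0$, which proves the claim. $\square$

**Lemma 2.2.** *Let $m\in\mathcal K_+$ and $\|y\|_F\le\lambda_r(m)/3$. Let $f(t)+C\log t$ be nondecreasing on $(0,\infty)$, where $C\ge0$. Then $m\pm y\in\mathcal K_+$ and*
$$\operatorname{tr}f(V(m+y,m-y))\le\operatorname{tr}f(m)+\frac{9C}{16}\,\frac{\|y\|_F^2}{\lambda_r(m)^2}.$$

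*Proof.* Put $z=P(m^{-1/2})y$. Then $\|z\|_F\le\|y\|_F/\lambda_r(m)\le1/3$, so $m\pm y=P(m^{1/2})(e\pm z)\in\mathcal K_+$. Write $V=V(m+y,m-y)$. Lemma 2.1 gives
$$\operatorname{tr}f(V)-\operatorname{tr}f(m)\le C(\log\det m-\log\det V)=-\frac C2\sum_i\log(1-\lambda_i(z)^2)\le\frac{9C}{16}\|z\|_F^2.\qquad\square$$

## 3 Admissible Kernel Functions and their Properties

Let $\psi$ be continuously differentiable on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$. We compare its barrier term with the logarithmic one by means of
$$\omega(t)=\frac{-t\psi'(t)}{1-t},\qquad0<t<1 .$$

**Definition 3.1.** Let $M\ge1$. The kernel $\psi$ is *$M$-admissible* if there is $L\ge1$ such that

- (a) $L\le M\omega(t)$ and $\omega(t')\le M\omega(t)$ whenever $0<t\le t'<1$;
- (b) $\psi'$ is $L$-Lipschitz on $[1,\infty)$;
- (c) $t/M-M/t\le\psi'(t)\le Mt$ for $t\ge1$.

The conditions persist when $M$ is increased. They put no upper bound on the steepness of the barrier near $0$. They also allow any number of wells: one may add to $t-1/t$ any Lipschitz function with compact support in $(1,\infty)$.

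By (a), $\psi'<0$ on $(0,1)$ and $\psi'(t)\to-\infty$ as $t\to0$. We can therefore fix $\rho\in(0,1)$ with $\psi'(\rho)=-\sqrt r$. Put
$$\Omega=\omega(\rho)=\frac{\rho\sqrt r}{1-\rho},\qquad\Psi(v)=\operatorname{tr}\psi(v),\qquad G(v)=\|\psi'(v)\|_F .$$
Note that $M\Omega\ge L\ge1$.

**Lemma 3.2.** *Let $\psi$ be $M$-admissible. Then $\psi(t)\ge\frac{t^2}{4M}-2M^3$ for $t>0$. If $v\in\mathcal K_+$ satisfies $\Psi(v)\le Mr$ or $G(v)<\sqrt r/M$, then $\|v\|_F^2\le12M^4r$.*

*Proof.* For $t\le1$ we have $\psi(t)\ge0$. For $t\ge1$, (c) gives $\psi(t)\ge\frac{t^2-1}{2M}-M\log t$, and $M\log t\le Mt\le\frac{t^2}{4M}+M^3$. This proves the first claim. Summing it over the eigenvalues settles the case $\Psi(v)\le Mr$.

Condition (c) also gives $t\le M^2+M|\psi'(t)|$ for all $t>0$. So $G(v)<\sqrt r/M$ implies $\|v\|_F\le(M^2+1)\sqrt r$. $\square$

The next lemma takes the place of the usual estimate of $\psi''$.

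**Lemma 3.3.** *Let $\psi$ be $M$-admissible, $G=G(v)\ge\sqrt r/M$ and $\sigma=\min\{1,\lambda_r(v)\}$. Then $M\Omega$ and all numbers $\omega(\lambda_i(v))$ with $\lambda_i(v)<1$ are at most*
$$\frac{M^2\sigma G}{1-\rho}.$$

*Proof.* If $\sigma\ge\rho$, then by (a) these numbers are at most
$$M\Omega=\frac{M\rho\sqrt r}{1-\rho}\le\frac{M^2\sigma G}{1-\rho}.$$
If $\sigma<\rho$, they are at most $M^2\omega(\sigma)$. In this case $\sigma$ is an eigenvalue of $v$. Hence $|\psi'(\sigma)|\le G$ and $\omega(\sigma)\le\sigma G/(1-\rho)$. $\square$

The standard kernels with quadratic growth are admissible with an absolute constant.

**Lemma 3.4.** *Suppose that $\psi''\ge1$ and $\psi'''\le0$ on $(0,\infty)$, that $t\psi''+\psi'\ge0$ on $(0,1)$, and that $\psi'(t)\le t$ for $t\ge1$. Then $\psi$ is $4$-admissible.*

*Proof.* The function $(1-t)\omega(t)=-t\psi'(t)$ is nonincreasing on $(0,1)$. So is $\omega(t)/t$, because $\psi'$ is concave and vanishes at $1$. Let $t\le t'$. The first fact gives $\omega(t')\le2\omega(t)$ if $t'\le1/2$, and the second gives the same if $t\ge1/2$. Thus $\omega(t')\le4\omega(t)$ in all cases.

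With $L=\psi''(1)=\lim_{t\to1}\omega(t)$ we obtain (a) and (b). Condition (c) follows from $t-1\le\psi'(t)\le t$. $\square$

We turn to (1.2), allowing all $0<u<1/2$. Let
$$t_*=\frac{6u}{4u-1}\quad\text{if }u>\tfrac14,\qquad t_*=\infty\quad\text{if }u\le\tfrac14 .$$
In the first case $h(t_*)=-\pi/4$. Define $\bar\psi$ by $\bar\psi(1)=0$ and $\bar\psi'(t)=t-1/t-b(\min\{t,t_*\})$. It agrees with $\psi_{u,p}$ up to $t_*$, so both kernels have the same $\omega$ and $\rho$.

**Lemma 3.5.** *Let $0<u<1/2$ and $p\ge2$. Then:*

1. *$\bar\psi'(t)-t$ is nondecreasing, $\bar\psi'$ is $6$-Lipschitz on $[\frac12,\infty)$, and $(\bar\psi'(t)/t)'\ge t^{-3}$ on $(0,t_*)$;*
2. *$\bar\psi$ is $3$-admissible, and $\psi_{u,p}$ is $M$-admissible for some $M=M(u,p)$;*
3. *$\rho<2/3$ and $1/\rho\le5u^{-3/2}r^{1/(4p)}$.*

*Proof.* One has
$$b'(t)=-\frac{u^2\tan^{2p}h}{p(t+2u)^3}-\frac{\pi u^3(1+2u)}{(t+2u)^4}\tan^{2p-1}h\,\sec^2h .$$
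Thus $b'\le0$ on $(0,1]$. On $[\frac12,t_*)$ we have $|\tan h|\le1$. Using $(t+2u)^2\ge8ut$, we obtain there
$$t^2|b'(t)|\le\frac u4+\frac{\pi u(1+2u)}{32}<\frac14 .$$
Together with $b\ge0$, this proves part 1. It also shows that on $[1,\infty)$ the function $\bar\psi'$ is $3$-Lipschitz and lies between $t-1$ and $t$.

For $0<t<1$ we can write
$$\omega(t)=1+t+\frac{u^3}{p(1+2u)(t+2u)^2}\cdot\frac{(\pi/2-h)\tan^{2p}h}{h}.$$
The last factor has logarithmic derivative $\frac{4p}{\sin2h}-\frac1h-\frac1{\pi/2-h}$ with respect to $h$. This is nonnegative because $\sin2h\le2\min\{h,\pi/2-h\}$. As $h$ decreases in $t$, the function $\omega(t)-1-t$ is nonnegative and nonincreasing. Hence $\omega\ge1$ and $\omega(t')\le2\omega(t)$ for $t\le t'$, so $\bar\psi$ is admissible with $M=L=3$. The claim on $\psi_{u,p}$ follows because $tb(t)$ and $b'(t)$ are bounded on $[1,\infty)$.

Next, $-\bar\psi'(2/3)\le\frac56+\frac1{16}<1$, so $\rho<2/3$. From $\pi/2-h(t)\le\frac{\pi t}{2u}$ and the inequality $\cot y\ge1/y-1$ on $(0,\pi/2]$ we get
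$$b(t)\ge\frac{u^2}{8p}\max\Big\{0,\frac{2u}{\pi t}-1\Big\}^{2p},\qquad0<t\le1. \tag{3.1}$$
Since $b(\rho)\le\sqrt r$ and $8p\le4^p$, this yields $\frac{2u}{\pi\rho}\le1+2u^{-1/2}r^{1/(4p)}$. Part 3 follows. $\square$

**Lemma 3.6.** *Let $1/4<u<1/2$. For all large $p$, the kernel $\psi_{u,p}$ is not convex and has a stationary point in $(1,\infty)$. The smallest such point $t_1$ satisfies $t_1>t_*$, and $t_1\to t_*$ as $p\to\infty$.*

*Proof.* By Lemma 3.5, $\psi_{u,p}'>0$ on $(1,t_*]$. For fixed $t>t_*$ we have $|\tan h(t)|>1$, so $\psi_{u,p}'(t)\to-\infty$ as $p\to\infty$. $\square$

Thus (1.2) is convex for every $p$ exactly when $u\le1/4$.

## 4 Kernel Function-based IPMs for the Cartesian $P_*(\kappa)$-SCLCP

Let $(x,s)$ be strictly feasible and $\mu>0$. Let $w\in\mathcal K_+$ be the Nesterov–Todd scaling point, defined by $P(w)s=x$. Put
$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu},\qquad d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}.$$
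The search direction solves
$$\Delta s=\mathcal A(\Delta x),\qquad d_x+d_s=-\psi'(v). \tag{4.1}$$
In each factor,
$$\frac1\mu\langle\Delta x^{(j)},\Delta s^{(j)}\rangle=\langle d_x^{(j)},d_s^{(j)}\rangle\le\frac14\|d_x^{(j)}+d_s^{(j)}\|_F^2 .$$
Hence (1.1) gives
$$\|d_x-d_s\|_F^2\le(1+4\kappa)\|d_x+d_s\|_F^2 . \tag{4.2}$$
In particular, (4.1) is uniquely solvable.

We use two standard facts (see [13] and [4, Section 5.2]). First, $v$ has the eigenvalues of $V(x,s)/\sqrt\mu$. Second, if $v+\alpha d_x$ and $v+\alpha d_s$ lie in $\mathcal K_+$, then $(x+\alpha\Delta x,s+\alpha\Delta s)$ is strictly feasible, and its scaled vector $v_+$ has the eigenvalues of $V(v+\alpha d_x,v+\alpha d_s)$.

The starting point is required to satisfy
$$\lambda_r(v^0)\ge1,\qquad\|v^0\|_F\le M\sqrt r. \tag{4.3}$$
Every point of the wide neighborhood $\lambda_r(P(x^{1/2})s)\ge\langle x,s\rangle/(M^2r)$ qualifies, with $\mu^0=\lambda_r(P(x^{1/2})s)$.

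```text
Input: a kernel ψ and a constant M ≥ 1;
       a threshold τ = ηr with 0 < η ≤ M;
       an update parameter 0 < θ < 1;
       a strictly feasible (x⁰, s⁰) and μ⁰ satisfying (4.3);
       an accuracy 0 < ε ≤ rμ⁰.
(x, s, μ) := (x⁰, s⁰, μ⁰)
while rμ ≥ ε do                             (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ and G(v) ≥ √r / M do     (inner iteration)
        solve (4.1) and take α from (5.2)
        (x, s) := (x, s) + α(Δx, Δs)
```

Figure 1: Large-update IPM for the Cartesian $P_*(\kappa)$-SCLCP

The generic method of [2, 4] has only the test $\Psi(v)>\tau$. The following proposition explains when the second test matters.

**Proposition 4.1.** *Let $\psi$ be admissible, and let $\psi^*$ be its largest value at a stationary point.*

1. *If $\psi'(t)-t$ is nondecreasing and $M\ge1/\eta$, then the first test implies the second.*
2. *If $\eta>\psi^*$, the same holds for all $M$ above a constant that depends only on $\psi$ and $\eta$.*
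3. *If $\eta<\psi^*$, there is $\theta\in(0,1)$ for which the method without the second test, started at $v^0=e$, never terminates. This holds for every problem and every choice of step sizes.*

*Proof.* In part 1, strong convexity gives $\psi\le\frac12(\psi')^2$. So $\Psi(v)>\eta r$ implies $G(v)^2>2\eta r\ge r/M^2$.

For part 2, choose $\eta'\in(\psi^*,\eta)$. The ratio $\psi/(\psi')^2$ is continuous on the relatively closed set $\{\psi\ge\eta'\}$. It is bounded near $\infty$ by (c). It is bounded near $0$, because (a) gives $\psi(t)=O(|\psi'(t)|)$ there. Hence $\psi\le\eta'+C(\psi')^2$ for some $C$, and $\Psi(v)>\eta r$ implies $G(v)^2>(\eta-\eta')r/C$.

For part 3, take a stationary point $t>1$ with $\psi(t)>\eta$, and let $\theta=1-t^{-2}$. The first update gives $v=te$. Then $\Psi(v)>\tau$, while the solution of (4.1) is zero. $\square$

By Lemma 3.6 and part 3, Theorem 5.9 of [4] does not hold as stated when $u>1/4$ and $p$ is large.

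## 5 Analysis and Complexity of the Algorithms

In Sections 5.1–5.4 the kernel is $M$-admissible. Our potential is $\Phi(v)=\operatorname{tr}\varphi(v)$, where
$$\varphi(t)=\begin{cases}t-1-\log t,&0<t\le1,\\ \psi(t)/(M\Omega),&t\ge1.\end{cases} \tag{5.1}$$
Whatever the kernel, the barrier term of $\varphi$ is logarithmic.

### 5.1 Growth of the potential during an outer iteration

**Lemma 5.1.** *One has $\Phi(v^0)\le M^2r/(2\Omega)$, and $\Phi(v)\ge-2M^2r/\Omega$ for all $v\in\mathcal K_+$. Each update of $\mu$ increases $\Phi$ by at most*
$$\frac{6M^4\theta}{1-\theta}\cdot\frac r\Omega .$$

*Proof.* By (c), $\varphi'(t)\le t/\Omega$ for all $t>0$. With (4.3) this gives the first bound. The second follows from Lemma 3.2.

An update replaces $v$ by $v/\sqrt{1-\theta}$, so it increases $\Phi$ by at most $\theta\|v\|_F^2/(2(1-\theta)\Omega)$. It takes place at the start or just after an inner loop has ended. In both cases $\|v\|_F^2\le12M^4r$, by (4.3) or Lemma 3.2. $\square$

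### 5.2 Choice of the default step size

In an inner iteration write $\lambda_i=\lambda_i(v)$, $G=G(v)$ and $\sigma=\min\{1,\lambda_r\}$. We take
$$\nu=\max\Big\{1,\frac{\|d_x-d_s\|_F^2}{G^2}\Big\},\qquad\gamma=\frac{1-\rho}{4M^3\nu},\qquad\beta=\frac{\gamma\sigma}G,\qquad\alpha=2\beta. \tag{5.2}$$
By (4.2), $\nu\le1+4\kappa$. The step size can be computed without knowing $\kappa$.

**Lemma 5.2.** *The step (5.2) is strictly feasible. Moreover, let $C\ge1$, and let $f$ be differentiable with $tf'(t)\ge-C$ for all $t>0$. Suppose that $f'$ is $\xi^{-2}$-Lipschitz on $[\xi,\infty)$ for every $\xi\in(0,1]$. Then*
$$\operatorname{tr}f(v_+)\le\operatorname{tr}f(v)-\beta\sum_{i=1}^rf'(\lambda_i)\psi'(\lambda_i)+2C\nu\gamma^2 .$$

*Proof.* Put $m=v-\beta\psi'(v)$ and $y=\beta(d_x-d_s)$. Then $v+\alpha d_x=m+y$ and $v+\alpha d_s=m-y$.

The eigenvalues of $m$ are the numbers $\lambda_i-\beta\psi'(\lambda_i)$, and $\|m-v\|_F=\gamma\sigma\le\sigma/4$. Hence $\lambda_r(m)\ge3\sigma/4$. Taylor's formula for each eigenvalue gives
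$$\operatorname{tr}f(m)\le\operatorname{tr}f(v)-\beta\sum_if'(\lambda_i)\psi'(\lambda_i)+\tfrac89\gamma^2 .$$
Furthermore, $\|y\|_F\le\sqrt\nu\,\gamma\sigma\le\sigma/4\le\lambda_r(m)/3$. Lemma 2.2 now yields strict feasibility and $\operatorname{tr}f(v_+)\le\operatorname{tr}f(m)+C\nu\gamma^2$. Combining the two estimates proves the lemma. $\square$

### 5.3 Decrease of the potential during an inner iteration

**Theorem 5.3.** *In every inner iteration,*
$$\Phi(v_+)\le\Phi(v)-\frac{(1-\rho)^2}{8M^5(1+4\kappa)} .$$

*Proof.* Since $M\Omega\ge L\ge1$, conditions (b) and (c) show that $\varphi$ satisfies the hypotheses of Lemma 5.2 with $C=M$.

We have $\varphi'=\psi'/\omega$ on $(0,1)$ and $\varphi'=\psi'/(M\Omega)$ on $[1,\infty)$. Lemma 3.3 therefore gives, for every $i$,
$$\beta\,\varphi'(\lambda_i)\psi'(\lambda_i)\ge\frac{\gamma(1-\rho)}{M^2}\,\frac{\psi'(\lambda_i)^2}{G^2}=4M\nu\gamma^2\,\frac{\psi'(\lambda_i)^2}{G^2}. \tag{5.3}$$
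Summing over $i$ and applying Lemma 5.2, we obtain
$$\Phi(v_+)-\Phi(v)\le-2M\nu\gamma^2=-\frac{(1-\rho)^2}{8M^5\nu}.$$
The claim follows from $\nu\le1+4\kappa$. $\square$

### 5.4 Iteration bounds for large-update methods

**Theorem 5.4.** *Let $\psi$ be $M$-admissible. Then the algorithm in Figure 1 stops at a strictly feasible pair with $\langle x,s\rangle<12M^4\varepsilon$. The total number of inner iterations is at most*
$$\frac{48M^9(1+4\kappa)}{1-\theta}\cdot\frac{\sqrt r}{\rho(1-\rho)}\cdot\Lambda .$$

*Proof.* The number $J$ of updates satisfies $\theta(J-1)\le\log(r\mu^0/\varepsilon)$. By Lemma 5.1, the decreases of $\Phi$ in all inner iterations add up to at most
$$\frac r\Omega\Big(\frac52M^2+\frac{6M^4\theta J}{1-\theta}\Big)\le\frac{6M^4\Lambda}{1-\theta}\cdot\frac{(1-\rho)\sqrt r}{\rho}.$$
Dividing by the decrease in Theorem 5.3 gives the bound, and hence termination. At the end, $\langle x,s\rangle=\mu\|v\|_F^2\le12M^4r\mu<12M^4\varepsilon$ by Lemma 3.2. $\square$

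The proof applies equally to any strictly feasible step that decreases $\Phi$ at least as much as (5.2). So a line search on $\Phi$ is allowed.

From now on $\theta$, $\eta$ and $M\ge\max\{4,\eta,1/\eta\}$ are fixed, and the constants in $O(\cdot)$ may depend on them. In the next two corollaries the second test is redundant, by Proposition 4.1.

**Corollary 5.5.** *Let $r\ge3$. For $\psi'(t)=t-t^{-a}$ with $1\le a\le\log r$, the algorithm takes $O((1+\kappa)r^{\frac{a+1}{2a}}\Lambda)$ iterations. For $a=\log r$ this is*
$$O((1+\kappa)\sqrt r\,\Lambda).$$
*For $\psi'(t)=t-\exp(1/t-1)$, it takes $O((1+\kappa)\sqrt r\log r\,\Lambda)$ iterations.*

*Proof.* Both kernels satisfy the hypotheses of Lemma 3.4. For the first, $\rho^{-a}=\sqrt r+\rho$, so $1/\rho\le2r^{1/(2a)}$ and $\rho\le\exp(-1/2)$. For the second, $1/\rho=1+\log(\sqrt r+\rho)$. Now apply Theorem 5.4. $\square$

A kernel that does not depend on $r$ can come arbitrarily close to the small-update bound.

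**Corollary 5.6.** *Let $F(r)\ge3$ and $F(r)\to\infty$. There is a kernel, independent of $r$, for which the algorithm takes $O((1+\kappa)\sqrt r\,F(r)\Lambda)$ iterations.*

*Proof.* Choose a continuous nonincreasing function $k$ on $(0,\infty)$ with $k=1$ on $[\frac12,\infty)$ and $k(1/F(r))\ge\sqrt r$ for all $r$. This is possible because $F(r)\to\infty$. Let $\psi'(t)=t-k(t)/t$.

Then $\omega(t)\ge1+t$, with equality for $t\ge\frac12$, and $(1-t)\omega(t)=k(t)-t^2$ is nonincreasing. As in Lemma 3.4, $\psi$ is $4$-admissible, with $L=2$. Finally, $1/F(r)\le\rho\le2/3$. $\square$

### 5.5 Iteration bounds for the trigonometric kernel function

**Theorem 5.7.** *Let $0<u\le1/4$ and $p\ge2$. With the kernel $\psi_{u,p}$, the second test is redundant, and the number of iterations is*
$$O\big((1+\kappa)\,u^{-3/2}\,r^{\frac{2p+1}{4p}}\Lambda\big), \tag{5.4}$$
*uniformly in $u$ and $p$. For fixed $u$ and all $p\ge\log r$, this is $O((1+\kappa)\sqrt r\,\Lambda)$.*

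*Proof.* Here $\psi_{u,p}=\bar\psi$. Combine Lemma 3.5, Proposition 4.1 and Theorem 5.4. $\square$

For $p\ge\log r$, this covers every starting point allowed in [4]. Indeed, suppose that $\Psi(v)\le\eta r$ at $\mu=\langle x,s\rangle/r$, and let $t=\lambda_r(v)$. If $t\le u/(2\pi)$, then (3.1) gives
$$\eta\exp(p)\ge\psi_{u,p}(t)\ge t\,b(2t)\ge\frac{tu^2}{8p}\Big(\frac u{2\pi t}\Big)^{2p}.$$
So $t$ is bounded below in terms of $u$ and $\eta$. Then (4.3) holds with $\mu^0=t^2\mu$ and a constant $M=M(u,\eta)$.

Now let $u>1/4$. For fixed $p$ and $M$ large enough, Lemma 3.5 and Theorem 5.4 give (5.4) for all $\theta$ and $\eta$. This uses the second test, and the constant depends on $u$ and $p$. To obtain a bound that is uniform in $p$, we show that the iterates stay below $t_*$.

**Theorem 5.8.** *Let $1/4<u<1/2$ and $1<t_0<t_*\sqrt{1-\theta}$. There is $r_0=r_0(u,\theta,t_0)$ with the following property. Suppose that $r\ge r_0$, $p\ge2$ and $\eta\le\psi_{u,p}(t_0)$. Run the algorithm with the kernel $\psi_{u,p}$ and the step (5.2) from $v^0=e$. Then the second test is redundant along the run, and the number of iterations is bounded by (5.4), uniformly in $p$.*

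*Proof.* Run the algorithm with $\psi=\bar\psi$. For this kernel both conclusions hold, as in Theorem 5.7. It suffices to prove that $\lambda_1(v)\le t_*$ throughout, since the two runs then coincide.

We follow a scalar $\ell$, initially equal to $1$. It is divided by $\sqrt{1-\theta}$ at each update and replaced by $\ell_+=\ell-\beta\psi'(\ell)$ at each inner iteration. Put
$$D=r\log\ell-\log\det v,\qquad D_0=t_*^4\sqrt r/\rho .$$
We prove by induction that
$$\max\{1,\lambda_1(v)\}\le\ell\le t_*,\qquad D\le D_0+1. \tag{5.5}$$
This holds at the start, where $D=0$.

**Case 1: an update of $\mu$.** The update leaves $D$ unchanged and preserves the lower bound on $\ell$. Before it we have $\Psi(v)\le\eta r$. Convexity of $\bar\psi$ gives $\operatorname{tr}(v)/r\le t_0$, and so
$$\ell=(\det v)^{1/r}\exp(D/r)\le t_0\exp\big((D_0+1)/r\big).$$
By Lemma 3.5, $D_0\le5t_*^4u^{-3/2}r^{5/8}$. For $r\ge r_0$ the right-hand side is therefore at most $t_*\sqrt{1-\theta}$. Thus $\ell\le t_*$ after the update.

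**Case 2: an inner iteration.** Since $G\ge1/M$, we have $\beta\le1/(4M^2)<1/6$. By Lemma 3.5, the map $t\mapsto t-\beta\psi'(t)$ is nondecreasing on $[\frac12,\infty)$. It fixes $1$, so $1\le\ell_+\le\ell$. It moves the eigenvalues below $\frac12$ by at most $\frac14$. Hence all eigenvalues of $m=v-\beta\psi'(v)$ are at most $\ell_+$, and Lemma 2.1 gives $\lambda_1(v_+)\le\ell_+$.

Lemma 5.2, with $f=-\log$ and $C=1$, yields
$$D_+\le D-\beta T+2\nu\gamma^2,\qquad T=\sum_{i=1}^r\Big(\frac{\psi'(\ell)}\ell-\frac{\psi'(\lambda_i)}{\lambda_i}\Big).$$
By Lemma 3.5, the $i$th term of $T$ is at least $t_*^{-2}\log(\ell/\lambda_i)\ge0$. So $T\ge D/t_*^2$ and $D_+\le D+1$. It remains to prove that $\beta T\ge2\nu\gamma^2$ when $D\ge D_0$.

Suppose first that $\sum_{\lambda_i<1}\psi'(\lambda_i)^2\ge G^2/2$. For $\lambda_i<1$, the $i$th term of $T$ is at least $-\psi'(\lambda_i)/\lambda_i\ge\varphi'(\lambda_i)\psi'(\lambda_i)$. Then (5.3) gives $\beta T\ge2M\nu\gamma^2$.

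Otherwise $G^2\le2t_*^2r$, because $0\le\psi'(t)\le t$ for $t\ge1$. The bound on $M\Omega$ in Lemma 3.3 says that $\sigma G\ge\rho\sqrt r/M$. Consequently,
$$\beta T=\frac{\gamma\sigma G}{G^2}\,T\ge\frac{\gamma\rho}{2Mt_*^2\sqrt r}\cdot\frac{D_0}{t_*^2}=\frac\gamma{2M}\ge2\nu\gamma^2 .$$
This establishes (5.5). $\square$

For example, $\theta=1/2$ and $\tau=r$ are allowed for all $1/4<u\le u^*$ and all $p\ge2$. In this range $t_*>3.6$, and one may take $t_0=5/2$, since $\psi_{u,p}(t_0)\ge\frac12(t_0-1)^2>1$.

The number $t_*$ in Theorem 5.8 cannot be replaced by a larger constant. Let $t_1$ be as in Lemma 3.6, and take
$$\theta=1-1/t_1,\qquad t_0=t_1\sqrt{1-\theta}=\sqrt{t_1},\qquad\eta=\psi_{u,p}(t_0).$$
For small $\varepsilon$, the first update gives $v=t_0e$ and no inner iteration. The second gives $v=t_1e$, where the method without the second test loops forever. This happens for every $r$, and $t_1\to t_*$ as $p\to\infty$.

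## 6 Conclusions and Remarks

For admissible kernels, a large-update method needs neither convexity nor exponential convexity. Stationary points above the level $\tau/r$ can trap it, and a test on $\|\psi'(v)\|_F$ removes this difficulty. Once $M$ is fixed, the kernel enters the iteration bound only through the point $\rho$ at which its slope equals $-\sqrt r$. For the self-regular kernel of degree $\log r$, and for (1.2) with $p\ge\log r$ under the hypotheses of Theorem 5.7 or 5.8, the large-update bound has the same order as the small-update bound.

Our results assume a threshold of order $r$ and the starting condition (4.3). We have not optimized the powers of $M$. For $u>1/4$ and $p\ge\log r$, the complexity remains open when the iterates pass $t_*$ and enter the second well of (1.2).

## References

[1] W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.* 16 (2005) 400–417.

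[2] Y.Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004) 101–128.

[3] R. Bhatia and F. Kittaneh, On the singular values of a product of operators, *SIAM J. Matrix Anal. Appl.* 11 (1990) 272–277.

[4] X.Z. Cai, L. Li, M. El Ghami, T. Steihaug and G.Q. Wang, A new parametric kernel function yielding the best known iteration bounds of interior-point methods for the Cartesian $P_*(\kappa)$-SCLCP, *Pacific J. Optim.* 13 (2017).

[5] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[6] U. Hirzebruch, Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren, *Math. Ann.* 186 (1970) 65–69.

[7] M. Karimi, S. Luo and L. Tunçel, Primal-dual entropy based interior-point algorithms for linear optimization, arXiv:1410.8226, 2014.

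[8] M. Kojima, S. Mizuno and A. Yoshise, An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems, *Math. Program.* 50 (1991) 331–342.

[9] G. Lesaja, G.Q. Wang and D.T. Zhu, Interior-point methods for Cartesian $P_*(\kappa)$-linear complementarity problems over symmetric cones based on the eligible kernel functions, *Optim. Methods Softw.* 27 (2012) 827–843.

[10] Z.Y. Luo and N.H. Xiu, Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones, *Sci. China Ser. A* 52 (2009) 1769–1784.

[11] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[12] J. Peng, C. Roos and T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, *Math. Program.* 93 (2002) 129–171.

[13] M.V.C. Vieira, Interior-point methods based on kernel functions for symmetric optimization, *Optim. Methods Softw.* 27 (2012) 513–537.

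[14] G.Q. Wang and Y.Q. Bai, A class of polynomial interior-point algorithms for the Cartesian P-matrix linear complementarity problem over symmetric cones, *J. Optim. Theory Appl.* 152 (2012) 739–772.
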